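# BEST-CASE COMPLEXITY OF A FULL NESTEROV-TODD STEP IIPM: LOWER BOUNDS AND A GAP BETWEEN LINEAR AND SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [Bull. Iranian Math. Soc. 37 (2011)], Mansouri and Zangiabadi proposed an infeasible interior-point algorithm whose feasibility step has a zero right-hand side in the centering equation. Their iteration bound is $O(nL)$, where $L$ is the logarithm of the required error reduction. Here, we ask how fast the algorithm can be on its most favorable input, for $L\ge3$, if the barrier update $\theta$ is enlarged and the proximity test is kept.

If an optimal pair with zero gap is bounded by $R<2$ times the starting point and $n$ is large, then every problem needs $\Omega((2-R)\sqrt nL)$ iterations, even with adaptive updates. The threshold $2$ cannot be raised. For a fixed $\theta\le1/2$ and a starting point of any size, every linear problem needs $\Omega(\sqrt nL)$ iterations and every semidefinite problem needs $\Omega(n^{1/5}L)$. The two classes really differ: we construct semidefinite problems, with optimal solutions polynomially larger than the starting point, that a fixed update solves in $O(n^{1/3}L)$ iterations for $L\le\sqrt n$.

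## 1. Introduction

Background on interior-point methods for semidefinite optimization (SDO) can be found in de Klerk [3]. Infeasible interior-point methods (IIPMs) with full Newton steps originate with Roos [9] for linear optimization (LO), and Mansouri and Roos [5] carried them over to SDO. Mansouri and Zangiabadi [6] then replaced the feasibility step by a simpler one. We study how much this step allows the iteration count to be reduced.

The problem and its dual are

$$
\begin{aligned}
(P)\quad&\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\\
(D)\quad&\max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\},
\end{aligned}
$$

with symmetric $n\times n$ data and linearly independent $A_i$. LO is the case of diagonal $A_i$ and $C$. The algorithm starts at $(X,y,S)=(\zeta I,0,\zeta I)$, whose residuals are $(r_b^0)_i=b_i-\zeta\operatorname{Tr}A_i$ and $R_c^0=C-\zeta I$. For $0<\nu\le1$, the perturbed problems $(P_\nu)$ and $(D_\nu)$ have the equality constraints

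$$
b_i-A_i\bullet X=\nu(r_b^0)_i,\qquad C-\sum_iy_iA_i-S=\nu R_c^0. \tag{1.1}
$$

If (1.1) has a solution with $X,S\succ0$, then exactly one such solution satisfies $XS=\mu I$, where $\mu=\nu\zeta^2$. We call it the *center* and write $(X(\nu),S(\nu))$. Proximity is measured by

$$
\delta(X,S;\mu)=\tfrac12\|V^{-1}-V\|,\qquad V=\tfrac1{\sqrt\mu}P^{-1/2}XP^{-1/2}=\tfrac1{\sqrt\mu}P^{1/2}SP^{1/2},
$$

where $P=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$ is the Nesterov-Todd (NT) scaling matrix.

An iteration begins at a positive definite solution of (1.1) with $\delta\le1/8$. For a barrier update $\theta\in(0,1)$, the feasibility step of [6] solves

$$
A_i\bullet\Delta X=\theta\nu(r_b^0)_i,\qquad \sum_i\Delta y_iA_i+\Delta S=\theta\nu R_c^0,\qquad \Delta X+P\Delta SP=0. \tag{1.2}
$$

Put $X^f=X+\Delta X$ and $S^f=S+\Delta S$. We call the step *accepted* if

$$
X^f,S^f\succ0\quad\text{and}\quad\delta(X^f,S^f;(1-\theta)\mu)\le1/\sqrt2. \tag{1.3}
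$$

In that case $\nu$ and $\mu$ are multiplied by $1-\theta$, and at most three NT centering steps restore $\delta\le1/8$ [3, 6]. Otherwise the run fails, which in [6] is the signal to try a larger $\zeta$.

A run is *successful* if all its steps are accepted until the gap $X\bullet S$ and both residual norms are at most $\varepsilon$. We write

$$
L=\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_c^0\|\}}{\varepsilon}.
$$

The bound stated in [6] is $16nL$ inner iterations. It uses $\theta=1/(4n)$ and assumes an optimal pair with zero gap and $X^*+S^*\preceq\zeta I$. We do not rely on the analysis given there.

Our aim is to determine how short a successful run can be. The table summarizes Theorem 4.1, for $L\ge3$.

| Problems | Updates | Every successful run needs | Some problem is solved in |
|---|---|---|---|
| SDO, zero gap, $X^*+S^*\preceq R\zeta I$, fixed $R\in[1,2)$, large $n$ | arbitrary | $\Omega(\sqrt nL)$ | $O(\sqrt nL)$ |
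| LO, any $\zeta$ | fixed $\theta\le\frac12$ | $\Omega(\sqrt nL)$ | $O(\sqrt nL)$ |
| SDO, any $\zeta$ | fixed $\theta\le\frac12$ | $\Omega(n^{1/5}L)$ | $O(n^{1/3}L)$, if $L\le\sqrt n$ |

The first lower bound is false for every $R>2$. The last two rows show that the algorithm can behave on SDO in a way that is impossible on LO.

Most earlier negative results concern specially built hard problems. Gu and Roos [4] showed that the condition number in the analysis of [9] can have order $\sqrt n$. Todd and Ye [11] and Mut and Terlaky [7] gave polynomial worst-case lower bounds for feasible methods, and Allamigeon et al. [1] ruled out strong polynomiality for log-barrier methods.

The closest result we know that holds on every problem is due to Nesterov and Todd [8]. They proved that the primal-dual central path is nearly geodesic, which gives a lower bound of order $\sqrt nL$ for feasible methods whose steps have bounded local norm. Test (1.3) imposes no such bound. The step (1.2) reduces the gap only through its second-order term, and a long step is accepted when that term matches the reduction of $\mu$. The steps in our main example have local norm of order $n^{1/3}$.

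Section 2 analyzes accepted steps, and Section 3 constructs problems that accept long ones. The iteration bounds are collected in Section 4, and Section 5 discusses what remains open.

**Notations.** We write $A\bullet B=\operatorname{Tr}(AB)$ and $A\circ B=(AB+BA)/2$. The Frobenius and Euclidean norms are $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. All constants $\kappa_i$, and those implicit in $O(\cdot)$ and $\Omega(\cdot)$, are absolute. For matrices, $A=B+O(t)$ means $\|A-B\|=O(t)$ in the **Frobenius** norm. We put

$$
q=1-\theta,\qquad\rho=\sqrt q,\qquad\mathcal N=\{X=X^T:\ A_i\bullet X=0\text{ for all }i\}.
$$

Dividing $b$, $C$ and the iterates by $\zeta$ does not affect acceptance. In Sections 2 and 3 we therefore take $\zeta=1$, so that $\mu=\nu$. A *scaling* is a map $(X,S)\mapsto(TXT^T,T^{-T}ST^{-1})$, with the corresponding change of data. The step (1.2) and the measure $\delta$ are invariant under scalings.

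## 2. Analysis of the Feasibility Step

For $A,B\succ0$, let $\ell(A,B)$ list the logarithms of the eigenvalues of $A^{-1}B$ in non-increasing order, and let $\operatorname{dist}(A,B)=\|\ell(A,B)\|$. We first recall a perturbation bound.

**Lemma 2.1.** *For positive definite matrices,*

$$\|\ell(A,B)-\ell(A',B')\|\le\operatorname{dist}(A,A')+\operatorname{dist}(B,B').$$

*Proof.* Let $s(\cdot)$ denote the ordered singular values. By the Gel'fand-Naimark theorem [2, Theorem III.4.5], $\log s(FG)-\log s(G)$ is majorized by $\log s(F)$ for nonsingular $F,G$. Taking $F=B'^{1/2}B^{-1/2}$ and $G=B^{1/2}A^{-1/2}$ proves the case $A'=A$. The first argument is treated symmetrically. ∎

### 2.1. The test in terms of the centers

If $\delta\le1/\sqrt2$, then the eigenvalues $v_i$ of $V$ lie in $(1/2,2)$, and $V=I+O(1)$.

**Lemma 2.2.** *If $X,S\succ0$ satisfy (1.1) and $\delta(X,S;\nu)\le1/\sqrt2$, then $\operatorname{dist}(X,X(\nu))$ and $\operatorname{dist}(S,S(\nu))$ are $O(1)$.*

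*Proof.* Divide by $\sqrt\nu$ and scale so that the center is $(I,I)$. Feasibility gives $(X-I)\bullet(S-I)=0$, and hence

$$
\operatorname{Tr}(X-I-\log X)+\operatorname{Tr}(S-I-\log S)=\sum_i(v_i^2-1-\log v_i^2)=O(1).
$$

Thus the eigenvalues of $X$ and $S$ lie in a fixed compact subinterval of $(0,\infty)$. On that interval, $\log^2x=O(x-1-\log x)$. ∎

When the centers at $\nu$ and $q\nu$ exist, as they do for an accepted step, define

$$
H=X(\nu)^{-1/2}X(q\nu)X(\nu)^{-1/2},\qquad W=H+qH^{-1}. \tag{2.1}
$$

The next two lemmas show that acceptance is governed by $\|W-2I\|$. Note that $W=2I$ is equivalent to $(H-I)^2=\theta I$.

**Lemma 2.3.** *There is a constant $\kappa_0$ such that every accepted step, with any $\theta\in(0,1)$, satisfies $\|W-2I\|\le\kappa_0$.*

*Proof.* Put $D_X=\nu^{-1/2}P^{-1/2}\Delta XP^{-1/2}$. In the NT scaling, the step takes $(V,V)$ to $(V+D_X,V-D_X)$. Let $t_1\ge\dots\ge t_n$ be the eigenvalues of $V^{-1}D_X$. Then $X^{-1}X^f$ and $S^{-1}S^f$ have eigenvalues $1+t_i$ and $1-t_i$, so $|t_i|<1$.

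Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $H$. Those of $S(\nu)^{-1}S(q\nu)$ are $q/h_i$. Lemma 2.2 at both ends of the step, together with Lemma 2.1, gives

$$
h_i=(1+t_i)e^{a_i},\qquad q/h_i=(1-t_i)e^{a_i'},\qquad\|a\|,\|a'\|=O(1).
$$

Therefore $h_i+q/h_i-2=(1+t_i)(e^{a_i}-1)+(1-t_i)(e^{a_i'}-1)$, and this vector has norm $O(1)$. ∎

**Lemma 2.4.** *There is a constant $\kappa_1\in(0,1/2]$ with the following property. Suppose that the centers at $\nu$ and $q\nu$ exist, $\theta\le\kappa_1$ and $\|W-2I\|\le\kappa_1$. Then the step is accepted from every positive definite solution of (1.1) with $\delta\le1/8$.*

*Proof.* Let $\eta=\sqrt{\kappa_1}$. Normalize as in Lemma 2.2, so that the two centers are $(I,I)$ and $(H,qH^{-1})$. We have $H\preceq W\preceq3I$ and $(H-I)^2=\theta I+H(W-2I)$. Hence $\|H-I\|_2$ and $\|qH^{-1}-I\|_2$ are $O(\eta)$ for small $\eta$. By Lemma 2.2 and the formula for $P$, each of $X,S,P$ equals $I+O(1)$ and has an inverse of bounded spectral norm.

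The step changes the residuals by the same amount as the move between the two centers. Thus

$$
\Delta X=H-I+E,\qquad\Delta S=qH^{-1}-I+F,\qquad E\bullet F=0.
$$

The last equation of (1.2) becomes

$$
E+PFP=-(W-2I)-\big[P(qH^{-1}-I)P-(qH^{-1}-I)\big]=O(\eta).
$$

Since $P^{-1/2}EP^{-1/2}$ and $P^{1/2}FP^{1/2}$ are orthogonal, it follows that $E,F=O(\eta)$. Consequently,

$$
\begin{aligned}
H^{-1/2}X^fH^{-1/2}&=I+H^{-1/2}(X-I+E)H^{-1/2}=X+O(\eta),\\
q^{-1}H^{1/2}S^fH^{1/2}&=I+q^{-1}H^{1/2}(S-I+F)H^{1/2}=S+O(\eta).
\end{aligned}
$$

For small $\eta$ these matrices are positive definite. By Lemma 2.1, the logarithmic spectra of $X^fS^f/q$ and $XS$ differ by $O(\eta)$ in norm. The new proximity is therefore at most $1/8+O(\eta)$, which proves (1.3) when $\kappa_1$ is small enough. ∎

### 2.2. An upper bound for θ in terms of the size of the solution

The following identity is a form of the orthogonality relation that is standard in the analysis of IIPMs.

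**Lemma 2.5.** *There is a function $\Psi$ such that any two centers satisfy*

$$
X(\nu)\bullet S(\nu')+X(\nu')\bullet S(\nu)=n(\nu+\nu')+(\nu-\nu')\big(\Psi(\nu')-\Psi(\nu)\big). \tag{2.2}
$$

*This includes $\nu'=0$ if $(X(0),S(0))$ denotes a given optimal pair with zero gap.*

*Proof.* By (1.1), the projection of $X(\nu)$ on $\mathcal N^\perp$ is affine in $\nu$, with slope $E$, say. The projection of $S(\nu)$ on $\mathcal N$ is affine with slope $F$. For $\Psi(\nu)=E\bullet S(\nu)+F\bullet X(\nu)$ we obtain

$$
(X(\nu)-X(\nu'))\bullet(S(\nu)-S(\nu'))=(\nu-\nu')(\Psi(\nu)-\Psi(\nu')).
$$

Now use $X(\nu)\bullet S(\nu)=n\nu$. ∎

For $\nu'=q\nu$, the left side of (2.2) is $\nu\operatorname{Tr}W$. By Lemma 2.3, every accepted step therefore satisfies

$$
|\Psi(q\nu)-\Psi(\nu)-n|=\frac{|\operatorname{Tr}(W-2I)|}\theta\le\frac{\kappa_0\sqrt n}\theta. \tag{2.3}
$$

**Lemma 2.6.** *Suppose that an optimal pair with zero gap satisfies $X^*+S^*\preceq RI$, where $1\le R<2$. Then every accepted step has*

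$$
\theta=O\Big(\frac1{(2-R)\sqrt n}\Big).
$$

*Proof.* Put $G(\nu)=X^*\bullet X(\nu)^{-1}+S^*\bullet S(\nu)^{-1}$. Taking $\nu'=0$ in (2.2) shows that $G+\Psi$ is constant. We bound the decrease of $G$ from above and compare with (2.3).

Write $X=X(\nu)$ and $S=S(\nu)$, and use an orthonormal basis in which they are diagonal, with entries $x_i$ and $s_i=\nu/x_i$. Let $\alpha_i,\beta_i\ge0$ be the diagonal entries of $X^*,S^*$, so that $\alpha_i+\beta_i\le R$. Identity (2.2) with $\nu'=1$ gives

$$
G(\nu)=\sum_i(\alpha_i+\beta_i+\pi_i),\qquad\pi_i=\frac{(1-x_i)(1-s_i)}{1-\nu},
$$

where $\pi_i=0$ if $\nu=1$. For $\nu<1$ we have $\pi_i=1-x_i-s_i(1-x_i)^2/(1-\nu)$. Thus $\pi_i\le1-x_i$ in all cases, and likewise $\pi_i\le1-s_i$.

Let $\tilde X=X^{-1/2}X^*X^{-1/2}$ and $\tilde S=S^{-1/2}S^*S^{-1/2}$. Then $G(\nu)=\operatorname{Tr}(\tilde X+\tilde S)$ and

$$
G(q\nu)=\tilde X\bullet H^{-1}+\tilde S\bullet(H/q)\ge(\tilde X+\tilde S)\bullet W^{-1}.
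$$

Set $\eta=(2-R)/(15+\kappa_0)$ and $f(x)=\min\{1/x,4\}$. The eigenvalues $w_i$ of $W$ satisfy $1/w_i\ge\eta$ by Lemma 2.3, and $1/w_i\ge\frac12-\frac14|w_i-2|$ by convexity. The ordered eigenvalues of $\tilde X$ dominate those of $(X^*)^{1/2}f(X)(X^*)^{1/2}$, which lie in $[0,8]$ and have sum $\sum_i\alpha_if(x_i)$. The inner product of two symmetric matrices is at least that of their oppositely ordered spectra. Hence

$$
\tilde X\bullet(W^{-1}-\eta I)\ge(\tfrac12-\eta)\sum_i\alpha_if(x_i)-2\kappa_0\sqrt n.
$$

The same argument applies to $\tilde S$, so

$$
G(\nu)-G(q\nu)\le4\kappa_0\sqrt n+\sum_i\Big[(1-\eta)(\alpha_i+\beta_i+\pi_i)-(\tfrac12-\eta)\big(\alpha_if(x_i)+\beta_if(s_i)\big)\Big].
$$

We claim that each bracket is at most $1-\eta$. It is affine in $(\alpha_i,\beta_i)$, so by symmetry it suffices to check $(0,0)$ and $(R,0)$.

- At $(0,0)$, use $\pi_i\le1$.
- At $(R,0)$ with $x_i\le1/4$, the bracket is at most $1-\eta-R(1-3\eta)\le1-\eta$.
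- At $(R,0)$ with $x_i>1/4$, it is at most
$$
(1-\eta)\Big(1+R-x_i-\frac R{2x_i}\Big)+4\eta\le1+R-\sqrt{2R}+4\eta\le1-\eta,
$$
because $\sqrt{2R}-R\ge(2-R)/3\ge5\eta$.

With (2.3), we get $n-\kappa_0\sqrt n/\theta\le(1-\eta)n+4\kappa_0\sqrt n$. Therefore $\theta\le5\kappa_0/(\eta\sqrt n)$. ∎

### 2.3. Consecutive steps with a fixed θ

In the rest of this section nothing is assumed about optimal solutions. Let $\theta\le1/2$ be fixed, and suppose that the first $N$ steps are accepted. Put $Y_k=\rho^{-k}X(q^k)$, so that $Y_k^{-1}=\rho^{-k}S(q^k)$. Starting with $T_0=I$, define for $0\le k<N$

$$
U_k=T_k^{-1}Y_{k+1}T_k^{-T},\qquad T_{k+1}=T_kU_k^{1/2},
$$

$$
B_k=\tfrac12(U_k+U_k^{-1}),\qquad Z_k=\tfrac12(U_k-U_k^{-1}).
$$

Then $Y_k=T_kT_k^T$, and $U_k$ has the eigenvalues of $H/\rho$ at $\nu=q^k$. Let $\sigma=\sqrt{\theta/q}\le1$. Lemma 2.3 and the relation $Z_k^2=B_k^2-I$ give

$$
B_k=\rho^{-1}I+O(1),\qquad Z_k^2=\sigma^2I+O(1). \tag{2.4}
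$$

In particular, $U_k^{\pm1}$, $B_k$ and $Z_k$ have bounded spectral norms. When $\theta\sqrt n$ is large, (2.4) says that $Z_k/\sigma$ is close to a reflection, relative to its norm. The next lemma describes how this reflection must turn from step to step.

**Lemma 2.7.** *One has*

$$
\|Z_k-Z_{k-1}\|=\theta\sqrt n/\rho+O(1),\qquad1\le k\le N-1, \tag{2.5}
$$

$$
Z_{k+1}-2\rho Z_k+Z_{k-1}=O(1),\qquad1\le k\le N-2. \tag{2.6}
$$

*Proof.* Since (1.1) is affine in $\nu$,

$$
Y_{k+1}-(\rho+\rho^{-1})Y_k+Y_{k-1}\in\mathcal N,
$$

and the same combination of the inverses lies in $\mathcal N^\perp$. Put

$$
F_k=Z_k-Z_{k-1},\qquad Q_k=B_k+B_{k-1}-(\rho+\rho^{-1})I=(\theta/\rho)I+O(1).
$$

The two inclusions then read

$$
T_k(Q_k+F_k)T_k^T\in\mathcal N,\qquad T_k^{-T}(Q_k-F_k)T_k^{-1}\in\mathcal N^\perp. \tag{2.7}
$$

Orthogonality gives $\|F_k\|=\|Q_k\|$, which proves (2.5).

For (2.6), define linear maps $\operatorname{ch}$ and $\operatorname{sh}$ by

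$$(\operatorname{ch}\pm\operatorname{sh})A=U_k^{\pm1/4}AU_k^{\pm1/4}.$$

In a basis where $U_k=\operatorname{diag}(e^{u_i})$, they multiply entry $(i,j)$ by $\cosh\frac{u_i+u_j}4$ and $\sinh\frac{u_i+u_j}4$, respectively. Both maps are bounded, and $\operatorname{ch}^{-1}$ is a contraction. The map $A\mapsto Z_k\circ A$ multiplies that entry by $\sinh\frac{u_i+u_j}2\cosh\frac{u_i-u_j}2$, so

$$
\|\operatorname{sh}A\|\le\tfrac12\|Z_k\circ A\|. \tag{2.8}
$$

Subtract (2.7) at $k$ from (2.7) at $k+1$, and scale by $(T_kU_k^{1/4})^{-1}$. The two resulting matrices are $\Sigma+\Xi$ and $\Sigma-\Xi$, where

$$
\begin{aligned}
\Sigma&=\operatorname{ch}(Q_{k+1}-Q_k)+\operatorname{sh}(F_{k+1}+F_k),\\
\Xi&=\operatorname{ch}(F_{k+1}-F_k)+\operatorname{sh}(Q_{k+1}+Q_k).
\end{aligned}
$$

Their inner product is zero, so $\|\Xi\|=\|\Sigma\|$.

Let $E$ be the left side of (2.6), and let $M=Z_{k+1}-Z_{k-1}$. We have

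$$
\operatorname{ch}^{-1}\operatorname{sh}I=Z_k(B_k+I)^{-1}=\frac\rho{1+\rho}Z_k+O(1).
$$

As $\theta=(1-\rho)(1+\rho)$, this gives $\operatorname{ch}^{-1}\Xi=E+O(1)$. Also $\Sigma=\operatorname{sh}M+O(1)$. Hence, by (2.8),

$$
\|E\|\le\tfrac12\|Z_k\circ M\|+O(1).
$$

Next, $(2\rho Z_k+E)\circ M=Z_{k+1}^2-Z_{k-1}^2=O(1)$, and therefore

$$
\|E\|\le\frac1{4\rho}\|E\circ M\|+O(1).
$$

Clipping the eigenvalues of $Z_{k\pm1}$ to $[-1,1]$ changes these matrices by $O(1)$, because $|z|-1\le|z^2-\sigma^2|$ for $|z|\ge1$. Thus $M=M'+O(1)$ with $\|M'\|_2\le2$. Since $\|E\|_2=O(1)$, we get $\|E\circ M\|\le2\|E\|+O(1)$. Finally $1/(2\rho)\le1/\sqrt2<1$, so $\|E\|=O(1)$. ∎

Relations (2.5) and (2.6) prescribe slightly different turning angles, with cosines $1-\theta/2$ and $\sqrt{1-\theta}$. This discrepancy limits the length of a run.

**Lemma 2.8.** *There is a constant $\kappa_2$ such that, if $\kappa_2n^{-1/5}\le\theta\le1/2$, then*

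$$
N\le2+O(\theta^{-3/2}n^{-1/4})\quad\text{and}\quad q^N\ge1/5.
$$

*Proof.* We may assume $N\ge3$ and $\theta\sqrt n\ge1$. By (2.4), $e_k:=\|Z_k\|^2=n\theta/q+O(\sqrt n)$. With $E$ and $F_k$ as above,

$$
e_{k+1}-2e_k+e_{k-1}=\|F_{k+1}\|^2+\|F_k\|^2-4(1-\rho)e_k+2E\bullet Z_k.
$$

By Lemma 2.7, the right side equals

$$
\frac{2n\theta}q\big(\theta-2(1-\rho)\big)+O(\sqrt{n\theta})=-\frac{2n\theta}q(1-\rho)^2+O(\sqrt{n\theta}).
$$

Since $1-\rho\ge\theta/2$, this is at most $-n\theta^3/4$ for large $\kappa_2$. For $j=\lfloor(N-1)/2\rfloor$, summation gives

$$e_0-2e_j+e_{2j}\le-j^2n\theta^3/4.$$

The left side is $O(\sqrt n)$ and $N\le2j+2$, which proves the bound on $N$. It follows that $(N-2)\theta=O((\theta\sqrt n)^{-1/2})$, and this is at most $1/5$ for large $\kappa_2$. Then $q^N\ge\frac14(1-(N-2)\theta)\ge\frac15$. ∎

### 2.4. The case of linear optimization

Diagonal reflections form a discrete set and cannot turn gradually. This leads to a stronger bound for LO.

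**Lemma 2.9.** *There is a constant $\kappa_3$ such that, if the data are diagonal and $\kappa_3n^{-1/2}\le\theta\le1/2$, then $N=O(\theta^{-1/2})$ and $q^N\ge1/5$.*

*Proof.* First let $\theta\le\theta_0$, where $\theta_0$ is a small absolute constant. Put $K=\lceil36/\sqrt\theta\rceil$, so that $K\theta\le1/2$ and $q^K\ge1/2$. It suffices to show that $N<K$. Suppose otherwise.

All the matrices of Section 2.3 are diagonal. Write $U_k=\operatorname{diag}(e^{u_{ki}})$ and $z_{ki}=\sinh u_{ki}$, and let $\varphi$ clip a real number to $[-3\sigma/4,3\sigma/4]$. For all real $z,z'$,

$$
|\varphi(z')-\varphi(z)|\le\frac3{\sigma^2}|z'-z|\big(|z^2-\sigma^2|+|z'^2-\sigma^2|\big)+\frac{|z'-z|^2}\sigma.
$$

Indeed, the first term suffices if $z$ or $z'$ lies in the clipping interval. Otherwise the left side is zero, or it is $3\sigma/2$ and $|z'-z|\ge3\sigma/2$. By (2.4), (2.5) and the Cauchy-Schwarz inequality,

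$$
\sum_{k=1}^{K-1}\sum_i|\varphi(z_{ki})-\varphi(z_{k-1,i})|=O\big(K(\sqrt n+n\theta^{3/2})\big).
$$

Hence the total variation of $k\mapsto\varphi(z_{ki})$ exceeds $\sigma/4$ for only $O(\sqrt n/\theta+n\sqrt\theta)$ indices $i$. By (2.4), only $O(\theta^{-2})$ indices have $|z_{0i}|<3\sigma/4$. For small $\theta_0$ and large $\kappa_3$, at least $n/2$ indices are of neither kind.

For each remaining index, $z_{ki}$ keeps its sign and $|z_{ki}|\ge\sigma/2$ for all $k<K$. Thus $|u_{ki}|\ge\sqrt\theta/3$, and $|\sum_{k<K}u_{ki}|\ge12$. Therefore

$$
\operatorname{Tr}(Y_K+Y_K^{-1})\ge\tfrac12e^{12}n>80000\,n.
$$

On the other hand, (2.3) gives $\Psi(q^K)-\Psi(1)\le2nK$ when $\kappa_3\ge\kappa_0$. By (2.2), and since $K^2\theta\le37^2$,

$$
\operatorname{Tr}(Y_K+Y_K^{-1})\le q^{-K/2}(2n+2nK^2\theta)<4000\,n.
$$

This is a contradiction.

Now let $\theta>\theta_0$. The hypothesis implies $n\ge4\kappa_3^2$, so $\theta_0\ge\kappa_2n^{-1/5}$ if $\kappa_3$ is large enough. Lemma 2.8 then applies. ∎

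## 3. Problems That Accept Long Steps

We construct problems by prescribing their centers.

**Lemma 3.1.** *Let $X(\nu),S(\nu)$ be continuous on $[0,1]$ and positive definite for $\nu>0$, with $X(\nu)S(\nu)=\nu I$. Suppose that, for some subspace $\mathcal N$, the curve $X(\nu)$ is affine in $\nu$ modulo $\mathcal N$ and $S(\nu)$ is affine modulo $\mathcal N^\perp$. Then, after a scaling, these are the centers of an SDO problem with $\zeta=1$, and $(X(0),S(0))$ is an optimal pair with zero gap.*

*Proof.* Scale so that $X(1)=S(1)=I$. Let the $A_i$ be a basis of $\mathcal N^\perp$, and put $b_i=A_i\bullet X(0)$ and $C=S(0)$. Then

$$X(\nu)\in(1-\nu)X(0)+\nu I+\mathcal N,\qquad S(\nu)\in(1-\nu)C+\nu I+\mathcal N^\perp,$$

which is (1.1). The pair at $\nu=0$ is feasible and complementary. ∎

### 3.1. Two simple examples

**Example 3.2.** Take $C=0$ and the single constraint $\operatorname{Tr}X=an$, with $a\ge1$. The data are diagonal, and $(X^*,S^*)=(aI,0)$ is optimal.

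If $a=1$, then $X(\nu)=I$ and $W-2I=-\theta I$. By Lemma 2.4, every step with $\theta=\kappa_1/\sqrt n$ is accepted.

If $a=1+1/\sqrt\theta$, the first step gives $X^f=(1+\sqrt\theta)I$ and $S^f=(1-\sqrt\theta)I$. This is exactly the next center. As $\theta\to1$ we have $a\to2$, so the threshold $2$ in Lemma 2.6 cannot be raised.

**Example 3.3.** Let $n$ be even and $\theta\le\kappa_1$. Take $n/2$ diagonal copies of

$$
X(\nu)=\begin{pmatrix}1+\nu&v\\v&w\end{pmatrix},\qquad S(\nu)=\begin{pmatrix}w&-v\\-v&1+\nu\end{pmatrix},
$$

where $w=(\nu+v^2)/(1+\nu)$ and $v^2=1+(1+\rho)^2/\theta$. Lemma 3.1 applies, with $\mathcal N$ spanned by the lower right entries of the blocks. In each block $\det H=q$, so $W=(\operatorname{Tr}H)I$, and a direct calculation gives

$$
\operatorname{Tr}H-2=-\frac{\theta(1-\rho\nu)^2}{(1+\nu)(1+q\nu)}.
$$

At $\nu=q^k$ we get $\|W-2I\|\le\sqrt n(k+1)^2\theta^3$. Hence the first $\lfloor\sqrt{\kappa_1}\,\theta^{-3/2}n^{-1/4}\rfloor$ steps are accepted, which matches the second term in the bound of Lemma 2.8.

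### 3.2. A problem that accepts θ of order $n^{-1/3}$

For $\theta$ much larger than $n^{-1/2}$, the steps guaranteed by Example 3.3 hardly reduce $\nu$. To sustain long steps, we couple blocks that shrink at different rates.

**Lemma 3.4.** *There is a constant $\kappa_4\in(0,1/2]$ with the following property. For every $n\ge9$ there is an SDO problem of order $n$ on which every step with $\theta=\kappa_4n^{-1/3}$ and $\nu\ge e^{-2\sqrt n}$ is accepted. It has an optimal pair with zero gap and $\operatorname{Tr}(X^*+S^*)=O(n^2)$.*

*Proof.* **The blocks.** Put

$$r=\lfloor n^{1/3}\rfloor,\qquad d=\lfloor n/(2r+4)\rfloor\ge1,\qquad\nu=z^{2d}.$$

For an integer $0\le p\le2d-2$ and a polynomial $v=v(z)$, define the block pair

$$
X_{p,v}[z]=z^p\begin{pmatrix}1&v\\v&v^2+z^2\end{pmatrix},\qquad
S_{p,v}[z]=z^{2d-2-p}\begin{pmatrix}v^2+z^2&-v\\-v&1\end{pmatrix}.
$$

These matrices are positive definite for $z>0$, their product is $\nu I$, and

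$$
X_{p,v}[z]\bullet S_{p,v}[w]=z^pw^{2d-2-p}\big(z^2+w^2+(v(z)-v(w))^2\big). \tag{3.1}
$$

For $0\le j\le2d$, let

$$\gamma_j=j(2d-j)+r\lfloor j(2d-j)/2\rfloor.$$

Form block diagonal matrices $X[z]$ and $S[z]$ from the following blocks.

- *Main blocks:* $r$ copies for each $p=0,2,\dots,2d-2$, with $v(z)=dz^2/\sqrt\theta$.
- *Auxiliary blocks:* one for each $j=1,\dots,2d-1$, with $p=j-1$ and $v(z)=z\sqrt{\gamma_j-1}$.
- *Scalar blocks:* $n-n_0$ pairs $(1,z^{2d})$, where $n_0=d(2r+4)-2$.

The total order is $n$, and $0\le n-n_0<2r+6$.

**The blocks form a path of centers.** Write $g_j=z^jw^{2d-j}$. By (3.1), the main blocks contribute to $X[z]\bullet S[w]$ the amount

$$
r\sum_{i=0}^{d-1}(g_{2i}+g_{2i+2})+\frac{rd^2}\theta(z^2-w^2)(z^{2d}-w^{2d}).
$$

Auxiliary block $j$ contributes $2g_j+\gamma_j(g_{j+1}-2g_j+g_{j-1})$. We have $\gamma_0=\gamma_{2d}=0$ and, for $0<j<2d$,

$$
\gamma_{j+1}-2\gamma_j+\gamma_{j-1}=\begin{cases}-2-2r,&j\text{ even},\\-2,&j\text{ odd}.\end{cases}
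$$

Hence all $g_j$ with $0<j<2d$ cancel. Since $r+\gamma_1=n_0/2$, we obtain

$$
X[z]\bullet S[w]=\frac{n_0}2(z^{2d}+w^{2d})+(n-n_0)w^{2d}+\frac{rd^2}\theta(z^2-w^2)(z^{2d}-w^{2d}). \tag{3.2}
$$

Every monomial $z^jw^k$ in (3.2) has $j\in\{0,2d\}$ or $k\in\{0,2d\}$. Let $\mathcal N$ be the span of the coefficients of $z^j$ in $X[z]$ with $j\notin\{0,2d\}$. Then the coefficients of $w^k$ in $S[w]$ with $k\notin\{0,2d\}$ lie in $\mathcal N^\perp$. Thus Lemma 3.1 applies. After its scaling,

$$
\operatorname{Tr}(X^*+S^*)=X[0]\bullet S[1]+X[1]\bullet S[0]=n+2rd^2/\theta=O(n^2).
$$

**The steps are accepted.** A step replaces $z$ by $\omega z$, where $\omega=q^{1/(2d)}$. We have

$$1-\omega=O(\theta/d),\qquad 1-\omega^2=(\theta/d)(1+O(\theta)).$$

In a $2\times2$ block, $\det H=\omega^{2p+2}$, so the eigenvalues of $H$ have the form $\omega^{p+1}e^{\pm t}$. Computing $\operatorname{Tr}H$ from (3.1) gives

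$$
\xi:=2\cosh t-2=\frac1\omega\Big((1-\omega)^2+\frac{(v(\omega z)-v(z))^2}{z^2}\Big).
$$

For a main block, $\xi=\theta z^2+O(\theta^2)$. For an auxiliary block, $\xi=\gamma_j(1-\omega)^2/\omega=O(r\theta^2)=O(\theta)$. In both cases $t=O(\sqrt\theta)$.

Put $e^\phi=\omega^{p+1-d}$, so that $\phi=O(\theta)$. The eigenvalues of $W-2I$ in the block are

$$
2\rho\cosh(\phi\pm t)-2=\xi-\theta+O(\theta^{3/2}).
$$

For $\nu\ge e^{-2\sqrt n}$ we have $1-z^2\le2\sqrt n/d$. The eigenvalues from the main blocks are therefore $O(\theta^{3/2}+\theta\sqrt n/d)$. The remaining $O(d+r)$ eigenvalues, including those of the scalar blocks, are $O(\theta)$. Since $d$ has order $n^{2/3}$,

$$
\|W-2I\|^2=O\Big(n\theta^3+\frac{n^2\theta^2}{d^2}+(d+r)\theta^2\Big)=O(\kappa_4^2),
$$

with an implied constant independent of $\kappa_4$. For small $\kappa_4$, Lemma 2.4 completes the proof. ∎

This behavior is stable. Only finitely many centers are used, and they depend continuously on the data. If $\kappa_4$ is chosen so that $\|W-2I\|<\kappa_1$, the steps are therefore accepted on an open set of problems. That set contains strictly feasible pairs, namely $(P_\nu)$ and $(D_\nu)$ for sufficiently small $\nu$.

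## 4. Complexity

At the start of each iteration we have $n\mu/4\le X\bullet S\le4n\mu$, and the residuals are $\nu$ times their initial values. A successful run must therefore reach

$$
\nu\le4e^{-L}, \tag{4.1}
$$

and it stops at the latest when $\nu\le e^{-L}/4$. For $L\ge3$, (4.1) implies $\nu<1/5$ and $\log(1/\nu)\ge L/2$. If all updates are at most $\bar\theta\le1/2$, each iteration increases $\log(1/\nu)$ by at most $2\bar\theta$. The number of iterations is then at least

$$
L/(4\bar\theta). \tag{4.2}
$$

We can now state the main result.

**Theorem 4.1.** *Consider the algorithm with feasibility step (1.2) and test (1.3). In (i)–(iv), let $L\ge3$.*

*(i) Suppose that an optimal pair with zero gap satisfies $X^*+S^*\preceq R\zeta I$, where $1\le R<2$, and that $(2-R)\sqrt n$ exceeds a suitable absolute constant. Then every successful run takes $\Omega((2-R)\sqrt nL)$ iterations, however the updates in $(0,1)$ are chosen.*

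*(ii) On every LO problem and for every $\zeta>0$, every successful run with a fixed $\theta\le1/2$ takes $\Omega(\sqrt nL)$ iterations.*

*(iii) On every SDO problem and for every $\zeta>0$, every successful run with a fixed $\theta\le1/2$ takes $\Omega(n^{1/5}L)$ iterations.*

*(iv) For every $n\ge9$ and $\zeta>0$, there is an SDO problem on which the fixed update $\theta=\kappa_4n^{-1/3}$ succeeds in $O(n^{1/3}L)$ iterations whenever $L\le\sqrt n$. It has an optimal pair with zero gap and $\operatorname{Tr}(X^*+S^*)=O(n^2\zeta)$.*

*The order $\sqrt nL$ in (i) and (ii) is attained on an LO problem with $R=1$. For every $R>2$ and $\varepsilon>0$, some LO problem with $X^*+S^*\preceq R\zeta I$ is solved in at most one iteration.*

*Proof.* Part (i) follows from Lemma 2.6 and (4.2). A successful run reaches $\nu<1/5$, so Lemma 2.9 forces $\theta<\kappa_3n^{-1/2}$ in (ii), and Lemma 2.8 forces $\theta<\kappa_2n^{-1/5}$ in (iii). Again (4.2) applies.

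For (iv), multiply $b$ and $C$ in Lemma 3.4 by $\zeta$. Every step starts at some $\nu>e^{-L}/4\ge e^{-2\sqrt n}$ and is therefore accepted. The run ends within $\lceil(L+\log4)/\theta\rceil$ iterations.

The last two assertions follow from Example 3.2, the second by taking $\theta$ close enough to $1$. ∎

Each iteration consists of one to four NT steps, so the same orders hold for inner iterations.

## 5. Concluding Remarks

Under the assumption made in [6], and with its proximity test, no choice of barrier updates improves the bound $O(nL)$ by more than a factor of order $\sqrt n$, on any problem of large order. For a fixed $\theta\le1/2$, this limit persists for LO without the assumption, but not for SDO. Theorem 4.1(iv) concerns particular problems and does not improve the worst-case bound.

Two other feasibility steps are discussed in [6]. The step of [5, 9] uses

$$\Delta X+P\Delta SP=\mu S^{-1}-X.$$

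Its scaled new iterates have the form $\tilde V\pm D$, where $\tilde V=(V+V^{-1})/2$ and $\operatorname{dist}(V,\tilde V)=O(1)$. The proof of Lemma 2.3 goes through with $\tilde V$ in place of $V$, so the lower bounds (i)–(iii) also hold for that step with the same test. The further candidate proposed in [6],

$$\Delta X+P\Delta SP=(1-\theta)\mu S^{-1}-X,$$

whose LO version is used in [10], obeys no such bound. On Example 3.2 with $a=1$, it lands on the next center for every $\theta\in(0,1)$.

We have not determined the exact best-case exponent for SDO with a fixed $\theta\le1/2$. For $3\le L\le\sqrt n$, our results place it between $1/5$ and $1/3$. The boundary case $R=2$ also remains open.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* **2** (2018) 140–178.

[2] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

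[3] E. de Klerk, *Aspects of Semidefinite Programming*, Kluwer, Dordrecht, 2002.

[4] G. Gu and C. Roos, Counterexample to a conjecture on an infeasible interior-point method, *SIAM J. Optim.* **20** (2010) 1862–1867.

[5] H. Mansouri and C. Roos, A new full-Newton step $O(n)$ infeasible interior-point algorithm for semidefinite optimization, *Numer. Algorithms* **52** (2009) 225–255.

[6] H. Mansouri and M. Zangiabadi, New complexity analysis of a full Nesterov-Todd steps IIPM for semidefinite optimization, *Bull. Iranian Math. Soc.* **37** (2011).

[7] M. Mut and T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes, *Optimization Online*, 2014.

[8] Yu. E. Nesterov and M. J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods, *Found. Comput. Math.* **2** (2002) 333–361.

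[9] C. Roos, A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization, *SIAM J. Optim.* **16** (2006) 1110–1136.

[10] C. Roos, An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization, *SIAM J. Optim.* **25** (2015) 102–114.

[11] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* **62** (1996) 233–252.
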